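# Abstraction of Directed Consensus Networks with an Order-Optimal Worst-Case Number of Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected consensus network on $n$ nodes can be replaced by one with $O(n)$ links at any fixed relative $\mathcal H_2$ error. We determine what remains true under directed coupling. We consider first-order networks with nonnegative weights that reach consensus, with identity input matrix and disagreement output. Every such network has a reweighted subnetwork with $O(n^{3/2}/\epsilon)$ links whose transfer matrix has relative error at most $\epsilon$ in all $\mathcal H_p$ norms, $2\le p\le\infty$, simultaneously. For large $n$ and $\epsilon$ below an absolute constant, $\Omega(\min\{n^2,n^{3/2}/\epsilon\})$ links are necessary in the worst case for each $p$, even if new links may be created among the same nodes. If a signed input matrix is prescribed instead, a small constant relative $\mathcal H_\infty$ error can require $\Omega(n^2/\log n)$ links.

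## I. Introduction

Every link of a consensus network is a communication channel that has to be maintained. It is therefore useful to know how many links are needed to reproduce the behavior of a given dense network. Siami and Motee [1] call this the abstraction problem and treat undirected networks by spectral sparsification [2], [3]. By their Theorems 4 and 6, $O(n)$ links reproduce the transfer matrix from disturbance to disagreement at any fixed relative $\mathcal H_2$ error. The same error was recently used as a numerical design objective in [4]. Reference [1] closes by proposing an extension to directed graphs and arbitrary input matrices.

This paper studies how far that extension can go. Spectral sparsification of directed graphs began with the Eulerian approximation of Cohen et al. [5], which was strengthened in [6]. Sparsifiers of the optimal size $O(n/\epsilon^2)$ are now known for these notions [7], [8]. For an unbalanced network, however, they control norms weighted by degrees or by the stationary distribution, whose entries can vanish or be exponentially far apart. Performance is measured in the Euclidean norm, which counts all agents equally. In that norm, Arora, Hazan and Kale [9] approximate a stochastic matrix to additive spectral error $\epsilon$ with $O(n^{3/2}/\epsilon)$ entries. Their guarantee concerns a single averaging step, whereas a transfer matrix accumulates errors over an infinite horizon. We know of no earlier $o(n^2)$ bound for the relative transfer-matrix error of general directed networks.

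We obtain three results. First, with the identity input matrix, some unweighted acyclic networks need $\Omega(n^{3/2}/\epsilon)$ links for small $\epsilon\ge n^{-1/2}$, however their nodes are rewired (Theorem 1). Second, this many links suffice for every directed network that reaches consensus, in all the Hardy–Schatten norms of [1] at once (Theorem 2). No assumption on balance, strong connectivity, weight ratios or convergence rate is needed. Third, for a prescribed signed input matrix, the $\mathcal H_\infty$ problem can require nearly quadratically many links (Theorem 3).

The upper bound borrows three ideas. Reweighting along even cycles comes from [10] and was combined with partial coloring in [11]. Matrix partial coloring under linear constraints was developed in [12]–[14]. Protecting slow modes by linear constraints appears, for undirected graphs, in [15]. The main new ingredient is Proposition 1: after a few directions are excluded, every directed network has a robustness margin that does not depend on its time scales.

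## II. Notation and Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $M=I-\frac1n\mathbf 1\mathbf 1^{T}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the Schatten norms are $\|\cdot\|_{S_p}$. Row $u$ of a matrix $X$ is $X_u$. For a matrix function on the imaginary axis, let

$$\|Z\|_p=\Big(\frac1{2\pi}\int_{\mathbb R}\|Z(\mathrm i\omega)\|_{S_p}^p\,d\omega\Big)^{1/p},\qquad \|Z\|_\infty=\sup_\omega\|Z(\mathrm i\omega)\|.$$

For stable systems these are the $\mathcal H_p$ norms of [1]. For $2\le p\le\infty$,

$$\|YZ\|_p\le\min\{\|Y\|_\infty\|Z\|_p,\ \|Y\|_p\|Z\|_\infty\},\qquad \|Z\|_p\le\|Z\|_2^{2/p}\|Z\|_\infty^{1-2/p}.\tag{1}$$

If $Z$ is rational, stable and strictly proper, and $a>0$, Poisson's formula reads

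$$Z(a+\mathrm ib)=\int_{\mathbb R}\kappa_a(b-\omega)Z(\mathrm i\omega)\,d\omega,\qquad \kappa_a(t)=\frac{a}{\pi(a^2+t^2)}.\tag{2}$$

Here $\int\kappa_a=1$ and $\int\kappa_a^2=1/(2\pi a)$. We also use three published results.

**Fact 1** ([14, Thm. 1.1]). There are absolute constants $K,c_0>0$ with the following property. Let $A_1,\dots,A_q$ be positive semidefinite $d\times d$ matrices with $\sum_rA_r\preceq I$ and $q\ge Kd$. Every subspace of $\mathbb R^q$ of dimension at least $4q/5$ contains a vector $z\in[-1,1]^q$ that has at least $c_0q$ entries equal to $\pm1$ and satisfies $\|\sum_rz_rA_r\|\le K\sqrt{d/q}$.

**Fact 2** (Warren [16]; see [17]). A list of $\ell\ge m$ real polynomials of degree at most $d$ in $m$ variables has at most $(8ed\ell/m)^m$ sign patterns in $\{-1,0,1\}^\ell$.

**Fact 3** ([18, Thms. 2.2.2 and 4.4.5]). Let $\Sigma$ have independent uniform $\pm1$ entries. For fixed $Y\ne0$ and $t>0$, $\Pr[\langle\Sigma,Y\rangle\ge t\|Y\|_F]\le e^{-t^2/2}$. If both dimensions of $\Sigma$ are at most $n$, then $\|\Sigma\|\le C\sqrt n$ with probability at least $1-2e^{-n}$.

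## III. Problem Statement

### A. Network model

A network on $n\ge2$ nodes is given by weights $w_{ij}\ge0$ with $w_{ii}=0$. If $w_{ij}>0$, then $(i,j)$ is a *link*, and we say that $i$ *listens to* $j$. The Laplacian is defined by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$, and the dynamics are

$$\dot x=-Lx+\xi,\qquad y=Mx.$$

The matrices $e^{-Lt}$, $t\ge0$, and $(I+L)^{-1}$ are row-stochastic.

**Definition 1.** A network is *admissible* if zero is an algebraically simple eigenvalue of $L$. Equivalently, some node can be reached from every node along links.

This is exactly the condition for the undisturbed network to reach consensus. Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$. Since $L\mathbf 1=0$, the transfer matrix is

$$G(s)=M(sI+L)^{-1}=V(sI+V^TLV)^{-1}V^T.$$

The spectrum of $V^TLV$ is that of $L$ with one zero removed. By Gershgorin's theorem, $L$ is therefore admissible if and only if $-V^TLV$ is Hurwitz. The resolvent identity gives

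$$G(s)-G(s+a)=aG(s)G(s+a)=aG(s+a)G(s).\tag{3}$$

### B. Abstraction problem

**Definition 2.** Let $L$ and $\hat L$ be admissible networks on the same nodes, with transfer matrices $G$ and $\hat G$. We call $\hat L$ an *$(\epsilon,p)$-abstraction* of $L$ if

$$\|\hat G-G\|_p\le\epsilon\|G\|_p.$$

It is a *subnetwork* if each of its links is a link of $L$, possibly with a different weight.

For $p=2$ this is the criterion of [1, Thm. 6]. Let $m_p(n,\epsilon)$ be the least $m$ such that every admissible network on $n$ nodes has an $(\epsilon,p)$-abstraction with at most $m$ links. Our goal is to determine its order.

## IV. Limits on the Achievable Sparsity

The hard network has many followers, each averaging a random set of leaders. An abstraction could try to share partial averages by passing them through other nodes. The next lemma limits what such sharing can achieve. Its proof is a variant of Maurey's random rounding argument. Put $\theta=10^{-4}$.

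**Lemma 1.** There are absolute constants $\delta,k_0>0$ with the following property. Let $k\ge k_0$, $r\le k^2$ and $\ell\le2r$. Consider all products $TH$ in which the rows of $T\in\mathbb R^{r\times\ell}$ have $\ell_1$-norm at most $2$ and $H\in\mathbb R^{\ell\times k}$ satisfies $\|H\|_F^2\le\delta^2rk$. These products are covered by at most $e^{\theta rk}$ Frobenius balls of radius $\theta\sqrt{rk}$.

*Proof.* Let $0<\delta<1/2$. Round the entries of $H$ toward zero to obtain $H'=\sqrt\delta J$ with $J$ integral. Then $\|T(H-H')\|_F\le2\sqrt{\delta rk}$ and $\sum|J_{vj}|\le\sum J_{vj}^2\le\delta rk$. Summing $\delta^{\sum|J_{vj}|-\delta rk}$ over all integer matrices shows that the number of possible $J$ is at most

$$\delta^{-\delta rk}\Big(\frac{1+\delta}{1-\delta}\Big)^{2rk}.$$

Fix $H'$ and order its rows by decreasing norm. Then $\|H'_v\|^2\le\Lambda/v$, where $\Lambda=\delta^2rk$. Put $b=\lceil\sqrt\delta\,k\rceil$, $a_v=\lceil v/b\rceil$ and $\lambda_v=a_v/b$.

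Given a row $t$ of $T$, round each $t_v$ independently and without bias to an adjacent multiple $t'_v=\nu_v\lambda_v$, with $\nu_v\in\mathbb Z$. The variance is at most $\min\{\lambda_v^2,\lambda_v|t_v|\}$. Treating $v\le b$ and $v>b$ separately gives

$$\mathbb E\|(t-t')H'\|^2\le\frac{\Lambda}{b^2}+\sum_{v>b}\frac{2v}{b^2}|t_v|\frac\Lambda v\le\frac{5\Lambda}{b^2}\le5\delta k,$$

where the last step uses $r\le k^2$. Also $\mathbb E\sum_va_v|\nu_v|\le2b$. By Markov's inequality, some outcome satisfies both $\|(t-t')H'\|^2\le15\delta k$ and $\sum_va_v|\nu_v|\le6b$. The number of integer vectors satisfying the latter inequality is at most

$$e^{6b}\prod_v\sum_{\nu\in\mathbb Z}e^{-a_v|\nu|}\le\exp\Big(6b+b\sum_{a\ge1}\frac2{e^a-1}\Big)\le e^{8b}.$$

Rounding all $r$ rows yields a cover of radius $6\sqrt{\delta rk}$. The logarithm of its size is at most

$$rk\Big(\delta\log\frac1\delta+2\log\frac{1+\delta}{1-\delta}+8\sqrt\delta+\frac8k\Big).$$

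Take $\delta$ small and $k_0$ large. ∎

**Theorem 1.** There are absolute constants $c,\epsilon_0,n_0>0$ with the following property. For $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, there is an admissible acyclic network on $n$ nodes with unit weights such that, for every $p\in[2,\infty]$, each of its $(\epsilon,p)$-abstractions has at least $c\min\{n^2,n^{3/2}/\epsilon\}$ links.

*Proof.* By monotonicity in $\epsilon$, we may assume $\epsilon\ge n^{-1/2}$. Let $\gamma\le1/8$ be a small constant, fixed below, and put

$$\epsilon_0=\gamma/2,\qquad k=\lfloor\gamma\sqrt n/\epsilon\rfloor,\qquad r=n-2k-1.$$

For large $n$, we have $\sqrt n\le k\le\gamma n$ and $n+1\le2r$. Fix a cover from Lemma 1 with $\ell=n+1$. For a set of positions $\Omega$, let $Y_\Omega$ be $Y$ with its entries outside $\Omega$ set to zero.

*Step 1: the network.* Choose $\Sigma\in\{\pm1\}^{r\times k}$ such that:

- (a) $\|\Sigma\|\le C\sqrt n$;
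- (b) $\langle\Sigma_u,\Sigma_v\rangle\le k/2$ whenever $u\ne v$;
- (c) $\langle\Sigma,Y'_\Omega\rangle\le\frac19\sqrt{rk}\,\|Y'_\Omega\|_F$ for every center $Y'$ of the cover and every $\Omega$ that omits at most $\theta rk$ positions.

By Fact 3, a random $\Sigma$ fails one of these conditions with probability at most

$$2e^{-n}+n^2e^{-k/8}+e^{\theta rk}(e/\theta)^{\theta rk}e^{-rk/162},$$

which is less than one for large $n$.

The network has a root $0$, leaders $j^+$ and $j^-$ for $1\le j\le k$, and $r$ followers. Every leader listens to the root. For each $j$, follower $u$ listens to $j^+$ if $\Sigma_{uj}=1$ and to $j^-$ otherwise. Let $B\in\mathbb R^{n\times k}$ have columns $e_{j^+}-e_{j^-}$.

*Step 2: the size of $G$.* Let $x=(sI+L)^{-1}\xi$, and let $\bar x,\bar\xi$ be the averages over the leaders. If $v$ is the root or a leader, then $x_v-\bar x=(\xi_v-\bar\xi)/(s+1)$. For a follower $u$,

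$$x_u-\bar x=\frac{\xi_u-\bar\xi}{s+k}+\frac{\frac12(\Sigma B^T\xi)_u-(\xi_0-\bar\xi)}{(s+1)(s+k)}.$$

Consequently,

$$G(s)=\frac{R_1}{s+1}+\frac{R_2}{s+k}+\frac{R_3}{(s+1)(s+k)},$$

where $R_1$ and $R_3$ have rank at most $2k+1$, $\|R_1\|\le2$, $\|R_2\|_F^2\le2n$ and $\|R_3\|\le C\sqrt n$. Since $n\le k^2$, we get $\|G\|_\infty\le C$ and $\|G\|_2^2\le Ck$. By (1), $\|G\|_p\le Ck^{1/p}$.

Let $\hat L$ be an $(\epsilon,p)$-abstraction, and put $Z=(\hat G(1)-G(1))B$. Formula (2), Jensen's inequality and $\|B\|=\sqrt2$ give $\|Z\|_{S_p}\le2\epsilon\|G\|_p$. Since $Z$ has $k$ columns,

$$\|Z\|_F\le k^{1/2-1/p}\|Z\|_{S_p}\le C\epsilon\sqrt k.\tag{4}$$

*Step 3: the followers' equations.* Put $X=(I+L)^{-1}B$ and $\hat X=(I+\hat L)^{-1}B$. The rows of $X$ are

$$X_0=0,\qquad X_{j^\pm}=\pm\tfrac12e_j^T,\qquad X_u=\frac{\Sigma_u}{2(k+1)}.$$

We have $\hat X=X+Z+\mathbf 1g$, where $g=\frac1n\mathbf 1^T(\hat X-X)$. All rows of $X$ and $\hat X$ have norm at most one, so $\|g\|\le2$.

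For a follower $u$, row $u$ of $B$ vanishes. Hence $\hat X_u=\sum_vA_{uv}\hat X_v$, where $A_{uv}=\hat w_{uv}/(1+\sum_{v'}\hat w_{uv'})$. It follows that

$$X_u-\sum_vA_{uv}X_v=-Z_u+\sum_vA_{uv}Z_v-\Big(1-\sum_vA_{uv}\Big)g.\tag{5}$$

Let $Y\in\mathbb R^{r\times k}$ consist of the rows (5), multiplied by $2(k+1)$. The right side of (5) writes $Y=TH$, where the rows of $T$ have $\ell_1$-norm $2$ and $H$ stacks $2(k+1)Z$ and $2(k+1)g$. By (4),

$$\|H\|_F^2\le C(\epsilon^2k^3+k^2)\le C(\gamma^2+\gamma)rk.$$

Fix $\gamma$ so that this is at most $\delta^2rk$. Then some center $Y'$ satisfies $\|Y-Y'\|_F\le\theta\sqrt{rk}$.

*Step 4: counting links.* Suppose that $\hat L$ has at most $\theta rk$ links. Let $\Omega$ be the set of pairs $(u,j)$ such that follower $u$ listens to neither $j^+$ nor $j^-$ in $\hat L$. It omits at most $\theta rk$ positions. By the left side of (5), $Y$ agrees on $\Omega$ with the matrix $S$ whose rows are

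$$S_u=\Sigma_u-\sum_{v\text{ follower}}A_{uv}\Sigma_v.$$

The entries of $S$ lie in $[-2,2]$, and (b) gives $\langle\Sigma_u,S_u\rangle\ge k/2$. Thus $\|Y_\Omega\|_F\le2\sqrt{rk}$ and $\langle\Sigma,Y_\Omega\rangle\ge(\frac12-2\theta)rk$. Consequently,

$$\|Y'_\Omega\|_F\le3\sqrt{rk},\qquad\langle\Sigma,Y'_\Omega\rangle\ge(\tfrac12-3\theta)rk>rk/3.$$

This contradicts (c). So $\hat L$ has more than $\theta rk\ge cn^{3/2}/\epsilon$ links. ∎

**Remark 1.** For each fixed $p$, the same order of lower bound holds for strongly connected networks. Add all missing links with a sufficiently small weight. By continuity, every $(\epsilon/2,p)$-abstraction of the new network is an $(\epsilon,p)$-abstraction of the old one.

## V. Abstraction with Matching Bounds

### A. Discounted energy estimates

Fix an admissible $L$ and a discount rate $\sigma>0$. In place of the stationary distribution used in [5], we use the unnormalized PageRank vector

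$$\mu^T=\mathbf 1^T(\sigma I+L)^{-1}=\int_0^\infty e^{-\sigma t}\mathbf 1^Te^{-Lt}\,dt.$$

Its entries are positive and sum to $n/\sigma$. Define

$$D=\operatorname{diag}(\mu),\qquad U=\sum_{i,j}\mu_iw_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad\Gamma=U^{1/2},\qquad F=D^{-1}\Gamma.\tag{6}$$

Note that $\Gamma M=\Gamma$.

**Lemma 2.** For $\operatorname{Re}s\ge\sigma/2$, we have $\|G(s)F\|\le1$ and $\|\Gamma G(s)F\|\le2$. Moreover,

$$\int_0^\infty e^{-\sigma t}\|\Gamma e^{-Lt}\|_F^2\,dt\le n/\sigma.$$

*Proof.* Multiply the identity $2x_i(x_i-x_j)=(x_i-x_j)^2+x_i^2-x_j^2$ by $\mu_iw_{ij}$ and sum. Since $\mu^TL=\mathbf 1^T-\sigma\mu^T$, this gives

$$DL+L^TD+\sigma D=U+I.\tag{7}$$

If $x=(sI+L)^{-1}Fu$ and $\operatorname{Re}s\ge\sigma/2$, then

$$\|x\|^2+\|\Gamma x\|^2\le2\operatorname{Re}\,x^*D(sI+L)x=2\operatorname{Re}\,x^*\Gamma u\le2\|\Gamma x\|\|u\|.$$

Hence $\|x\|\le\|u\|$ and $\|\Gamma x\|\le2\|u\|$.

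For $x(t)=e^{-Lt}e_i$, identity (7) gives $\frac d{dt}(e^{-\sigma t}x^TDx)\le-e^{-\sigma t}\|\Gamma x\|^2$. Integrating and summing over $i$ bounds the stated integral by $\sum_i\mu_i=n/\sigma$. ∎

### B. Guaranteed error bounds

Lemma 2 only controls a shifted half-plane. We now reach the imaginary axis by excluding a small number of directions. The same directions work for all frequencies.

**Proposition 1.** Let $L$ be admissible, let $k\in(0,n]$ be real, and put $\rho=\sqrt{n/k}$. There are a rate $\sigma>0$ and real orthogonal projections $P,Q$, of coranks at most $16k$ and $k$ respectively, with the following property. Suppose that $\hat L=L+FE\Gamma$ is a Laplacian, where $F,\Gamma$ are given by (6), $E=PEQ$ and $\rho\|E\|\le1/24$. Then $\hat L$ is admissible, and

$$\|\hat G-G\|_p\le40\rho\,\|E\|\,\|G\|_p\qquad\text{for all }p\in[2,\infty].$$

*Proof.* *Step 1: the rate.* Let $g_l(\omega)$ be the singular values of $G(\mathrm i\omega)$. The function

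$$\sigma\longmapsto\frac\sigma{2\pi}\int_{\mathbb R}\sum_l\big(g_l(\omega)-1/\sigma\big)_+^2\,d\omega$$

is continuous, vanishes for small $\sigma$, and tends to infinity. Choose $\sigma$ so that its value is $k$. Splitting each singular value as $g=\min\{g,1/\sigma\}+(g-1/\sigma)_+$ gives, on the imaginary axis,

$$G=G_1+G_2,\qquad\|G_1\|_\infty\le1/\sigma,\qquad\|G_2\|_2^2=k/\sigma.\tag{8}$$

The two parts need not be analytic, but $G_2(-\mathrm i\omega)=\overline{G_2(\mathrm i\omega)}$. We have $\|G\|_\infty>1/\sigma$, and $g^p\ge\sigma^{2-p}(g-1/\sigma)_+^2$ for finite $p\ge2$. Therefore

$$\|G\|_p\ge(k\sigma)^{1/p}/\sigma\qquad\text{for all }p\in[2,\infty].\tag{9}$$

*Step 2: the projection $P$.* Put $\sigma_j=8^{-j}\sigma$, $h_0=1$ and $h_{j+1}=(1+2^{-j}+8^{-j})h_j$. Then $h_j\le3e^{8/7}<10$. We construct real orthogonal projections $P_j$ with decreasing ranges such that

$$\|G(s)FP_j\|\le h_j\qquad\text{whenever }\operatorname{Re}s\ge\sigma_j.\tag{10}$$

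By Lemma 2, we may take $P_0=I$. Given $P_j$, use (3) to write

$$Z(s):=\big(G(s)-G(s+\sigma_j)\big)FP_j=\sigma_jG(s)\,G(s+\sigma_j)FP_j.$$

Substitute (8) for the factor $G(s)$ on the right. On the imaginary axis this gives $Z=Z_1+Z_2$, where

$$\|Z_1\|_\infty\le8^{-j}h_j,\qquad\|Z_2\|_2^2\le\sigma_j^2h_j^2k/\sigma.$$

The matrix $\Theta=\frac1{2\pi}\int Z_2^*Z_2\,d\omega$ is real and positive semidefinite. It satisfies $\Theta=P_j\Theta P_j$ and has trace $\|Z_2\|_2^2$. Hence at most $8\cdot2^{-j}k$ of its eigenvalues exceed $4^{-j}\sigma_{j+1}h_j^2$. Let the range of $P_{j+1}$ be the orthogonal complement of their eigenspaces within the range of $P_j$.

Let $u$ be a complex unit vector with $P_{j+1}u=u$, and let $\operatorname{Re}s\ge\sigma_{j+1}$. Apply (2) to $Z$, and use Cauchy–Schwarz on the part $Z_2$:

$$\|Z(s)u\|\le8^{-j}h_j+\Big(\frac{u^*\Theta u}{\operatorname{Re}s}\Big)^{1/2}\le(8^{-j}+2^{-j})h_j.$$

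Since $\|G(s+\sigma_j)Fu\|\le h_j$, this proves (10) for $j+1$.

The projections eventually equal a fixed projection $P$, whose corank is at most $\sum_{j\ge0}8\cdot2^{-j}k=16k$. By (10) and continuity,

$$\|GFP\|_\infty\le10.\tag{11}$$

*Step 3: the projection $Q$.* Put $Y(t)=e^{-\sigma t/2}\Gamma e^{-Lt}$. By Lemma 2, $\int_0^\infty YY^T\,dt$ has trace at most $n/\sigma$. Let $Q$ project onto its eigenspaces with eigenvalue at most $n/(\sigma k)$. The corank of $Q$ is at most $k$. Define

$$N(s)=Q\Gamma G(s+\sigma)=\int_0^\infty e^{-(s+\sigma/2)t}QY(t)\,dt.$$

For a complex unit vector $v$, Cauchy–Schwarz gives

$$\|v^*N(\mathrm i\omega)\|^2\le\frac1\sigma\int_0^\infty\|v^*QY(t)\|^2\,dt\le\frac{n}{\sigma^2k}.$$

Thus $\|N\|_\infty\le\rho/\sigma$. Parseval's identity gives $\|N\|_2^2\le n/\sigma=\rho^2k/\sigma$. By (1) and (9), $\|N\|_p\le\rho\|G\|_p$.

Identity (3) says that $Q\Gamma G=N+\sigma NG$. Together with Lemma 2 and (11), this yields

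$$\|Q\Gamma G\|_p\le2\rho\|G\|_p,\qquad\|Q\Gamma GFP\|_\infty\le2+10\rho\le12\rho.\tag{12}$$

*Step 4: small gain.* Put $\Psi=Q\Gamma GFP$. By (12) and the maximum principle, $\|E\Psi(s)\|\le1/2$ for $\operatorname{Re}s\ge0$. On this half-plane,

$$\det(sI+V^T\hat LV)=\det(sI+V^TLV)\det(I+E\Psi(s))\ne0.$$

So $\hat L$ is admissible. The Woodbury identity gives

$$\hat G-G=-GFP\,(I+E\Psi)^{-1}E\,Q\Gamma G.$$

By (11) and (12), the $\mathcal H_p$ norm of the right side is at most $10\cdot2\cdot\|E\|\cdot2\rho\|G\|_p$. ∎

### C. Existence

It remains to find a perturbation of this form that deletes many links.

**Lemma 3.** There are absolute constants $C_1,C_2,c_1>0$ with the following property. Every admissible network with $m\ge C_1n^{3/2}$ links has an admissible subnetwork that has at most $(1-c_1)m$ links, has the same Laplacian diagonal, and satisfies

$$\|\hat G-G\|_p\le C_2\frac{n^{3/2}}m\|G\|_p\qquad\text{for all }p\in[2,\infty].$$

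*Proof.* A *rectangle* is a set of four links $(i,j),(i,j'),(i',j),(i',j')$ with $i\ne i'$ and $j\ne j'$. We use the Kővári–Sós–Turán count. If a set of links has no rectangle and $d_i$ of them start at $i$, then $\sum_i\binom{d_i}2\le\binom n2$, so $\sum_id_i\le2n^{3/2}$. For $C_1\ge4$, greedy removal therefore finds $q\ge m/8$ link-disjoint rectangles.

Apply Proposition 1 with $k=q/(85n)$, and put $f_{ij}=\mu_iw_{ij}$. Label rectangle $r$ so that $(i,j)$ has the least value of $f$ among its four links. Set

$$a_r=\sqrt{f_{ij}}\,(e_i-e_{i'}),\qquad b_r=\sqrt{f_{ij}}\,(e_j-e_{j'}).$$

Average the inequality $(x_i-x_{i'})^2\le2(x_i-x_l)^2+2(x_{i'}-x_l)^2$ over $l\in\{j,j'\}$. This bounds $(a_r^Tx)^2$ by the contribution of the rectangle to $x^TUx$. The same argument applies to $b_r$. Since the rectangles are link-disjoint,

$$\sum_ra_ra_r^T\preceq U,\qquad\sum_rb_rb_r^T\preceq U.$$

Put $\alpha_r=\Gamma^\dagger a_r$ and $\beta_r=\Gamma^\dagger b_r$, where $\dagger$ denotes the pseudoinverse. Then $a_r=\Gamma\alpha_r$ and $b_r=\Gamma\beta_r$. The stacked vectors $v_r=(\alpha_r;\beta_r)/\sqrt2\in\mathbb R^{2n}$ satisfy $\sum_rv_rv_r^T\preceq I$.

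For $z\in\mathbb R^q$, let $E=\sum_rz_r\alpha_r\beta_r^T$. The conditions $(I-P)E=0$ and $E(I-Q)=0$ amount to at most $17kn=q/5$ linear equations in $z$. For large $C_1$, Fact 1 applies to the matrices $v_rv_r^T$ and gives a solution $z\in[-1,1]^q$. After replacing $z$ by $-z$ if necessary, at least $c_0q/2$ of its entries equal $1$. The matrix $E/2$ is a block of $\sum_rz_rv_rv_r^T$, so

$$\rho\|E\|\le\sqrt{\frac{85n^2}q}\cdot2K\sqrt{\frac{2n}q}\le C\frac{n^{3/2}}m.$$

This is at most $1/24$ if $C_1$ is large.

Define the new weights by

$$[\mu_i\hat w_{ij}]=[f_{ij}]-\sum_rz_ra_rb_r^T.$$

Only links in rectangles change, and each entry changes by at most the least value of $f$ in its rectangle. So the new weights are nonnegative. Their row sums are unchanged because $b_r^T\mathbf 1=0$. Every $r$ with $z_r=1$ deletes a link, so at least $c_0m/16$ links disappear. Finally,

$$\hat L=L+D^{-1}\sum_rz_ra_rb_r^T=L+FE\Gamma,$$

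and Proposition 1 gives admissibility and the error bound. ∎

**Theorem 2.** Let $L$ be an admissible network on $n$ nodes, and let $0<\epsilon\le1$. There is a subnetwork with at most $Cn^{3/2}/\epsilon$ links that is an $(\epsilon,p)$-abstraction of $L$ for all $p\in[2,\infty]$ simultaneously. It preserves the total gain $\sum_jw_{ij}$ of every agent $i$.

*Proof.* Take $C\ge\max\{C_1,2C_2/c_1\}$, and apply Lemma 3 while more than $Cn^{3/2}/\epsilon$ links remain. If round $t$ starts with $m_t$ links, its relative error is at most $\delta_t=C_2n^{3/2}/m_t$. Since $m_{t+1}\le(1-c_1)m_t$, summing backward from the last round gives

$$\sum_t\delta_t\le\frac{C_2\epsilon}{c_1C}\le\frac\epsilon2.$$

By the triangle inequality, the total relative error is at most $\prod_t(1+\delta_t)-1\le e^{\epsilon/2}-1\le\epsilon$. ∎

Every network has fewer than $n^2$ links, so Theorems 1 and 2 settle the problem of Section III.

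**Corollary 1.** For $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $2\le p\le\infty$,

$$m_p(n,\epsilon)=\Theta\big(\min\{n^2,\ n^{3/2}/\epsilon\}\big),$$

with absolute constants. The same holds if abstractions are required to be subnetworks.

## VI. Abstraction with a Prescribed Input Matrix

Now let $\dot x=-Lx+B\xi$, so that the transfer matrix is $GB$. The next result shows that Theorem 2 does not extend to this setting, even when $B$ is known in advance. The example uses weights on many widely separated scales.

**Theorem 3.** There are absolute constants $c,\epsilon_1>0$ with the following property. For every sufficiently large $n$, there are an admissible network on $n$ nodes and a matrix $B$ with entries in $\{0,\pm1\}$ such that every admissible network on the same nodes satisfying

$$\|(\hat G-G)B\|_\infty\le\epsilon_1\|GB\|_\infty\tag{13}$$

has at least $cn^2/\log n$ links.

*Proof.* Let $k=\lfloor(n-2)/4\rfloor$ and $0<\tau\le1/2$. Given $\Sigma\in\{\pm1\}^{k\times k}$, define an additional row $\Sigma_0=-\sum_{l=1}^k\tau^l\Sigma_l$. Its entries lie in $(-1,1)$. The network consists of:

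- a hub $h$, which listens to relay $t_l$ with weight $\tau^l$ for $0\le l\le k$;
- relays $t_0,\dots,t_k$, where $t_l$ listens to $j^\pm$ with weight $\tau^{2l}(1\pm\Sigma_{lj})/(2k)$;
- input nodes $j^\pm$, $1\le j\le k$, which listen to $h$ with weight $1$;
- $n-3k-2\ge k$ slow nodes, which listen to $h$ with weight $\tau^{2k+2}$.

Every node reaches the hub, so the network is admissible. Let $B$ have columns $e_{j^+}-e_{j^-}$.

*Step 1: the transfer matrix.* Let $x=(sI+L)^{-1}B\xi$. With sums over $0\le l\le k$, put

$$\phi_l=\frac{\Sigma_l\xi}k,\qquad f_l=\frac{\tau^l}{s+\tau^{2l}},\qquad f=\sum_lf_l,\qquad\eta=\sum_l\tau^l.$$

The equations of the nodes other than the hub give

$$x_{j^\pm}=\frac{x_h\pm\xi_j}{s+1},\qquad x_{t_l}=\frac{\tau^{2l}(x_h+\phi_l)}{(s+\tau^{2l})(s+1)},\qquad x_{\rm slow}=\frac{\tau^{2k+2}x_h}{s+\tau^{2k+2}}.\tag{14}$$

The hub equation becomes $(s+1)(s+\eta)x_h=\sum_l(\tau^l-sf_l)(x_h+\phi_l)$. Since $\sum_l\tau^l\phi_l=0$, it reduces to

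$$x_h=-\frac{\sum_lf_l\phi_l}{\chi},\qquad\chi=s+1+\eta+f.\tag{15}$$

For $s=\mathrm i\omega$, the numbers $f_l$ lie in a common quadrant of the right half-plane. Hence $\sum_l|f_l|\le\sqrt2|f|$ and $|\chi|\ge1+\eta$. If $|\omega|\le1$, then $|f|\le|\chi|+2+\eta\le3|\chi|$. Otherwise $|f|\le\eta\le|\chi|$. Since $|\phi_l|\le\|\xi\|/\sqrt k$, we obtain $|x_h|\le5\|\xi\|/\sqrt k$. By (14), $\|GB\|_\infty\le C$, uniformly in $\tau$ and $\Sigma$.

*Step 2: recovering $\Sigma$.* Let $v^Tx$ be the average of $x$ over the slow nodes minus its average over the input nodes. Then $v\perp\mathbf 1$ and $\|v\|^2\le2/k$.

For $1\le a\le k$, put $s_a=\tau^{2a}$. As $\tau\to0$, the number $\tau^af_l(s_a)$ tends to $1/2$ if $l=a$ and to $0$ otherwise. Thus (14) and (15) give

$$k\,v^TG(s_a)B\longrightarrow\Sigma_a.$$

Fix one $\tau$ for which the distance to this limit is at most $\sqrt k/4$ for all $a$ and all $\Sigma$. If $\epsilon_1$ is a small enough constant, (13) and the maximum principle imply

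$$\|k\,v^T\hat G(s_a)B-\Sigma_a\|\le\sqrt k/2\qquad(1\le a\le k).$$

So the signs of the $k^2$ numbers $v^T\hat G(s_a)Be_j$ agree with $\Sigma$ in at least three quarters of the positions.

*Step 3: counting.* Let $1\le m\le k^2$, and fix a set of $m$ permitted links. Since $\det(s_aI+\hat L)>0$, the signs above are those of $v^T\operatorname{adj}(s_aI+\hat L)Be_j$. These are polynomials of degree at most $n$ in the $m$ weights, and they do not depend on $\Sigma$.

There are at most $n^{2m}$ choices of permitted links. By Fact 2, all networks with at most $m$ links together produce at most $(8en^5)^m$ sign patterns. By Fact 3, one pattern can serve at most a fraction $e^{-k^2/8}$ of the matrices $\Sigma$. If $m\log(8en^5)<k^2/8$, some $\Sigma$ is therefore served by no such network. ∎

## VII. Discussion

At a small fixed relative $\mathcal H_2$ error, directed coupling raises the worst-case number of links from order $n$ to exactly order $n^{3/2}$. The proof of Theorem 2 shows where the exponent comes from. With $d$ links per node, one round of reweighting has size $O(d^{-1/2})$ and leaves room to protect order $d$ directions. The remaining directions amplify the perturbation by $O(\sqrt{n/d})$, for a total error of $O(\sqrt n/d)$. Theorem 1 shows that a large population of followers forces this loss.

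Our lower bounds concern the error of the transfer matrix. Matching only the value of one norm is a weaker requirement, which can be met by rescaling a spanning tree. We have not optimized constants, and we make no claim about running time.

For a prescribed input matrix, two questions remain open here. One is whether the factor $\log n$ in Theorem 3 can be removed. The other is the worst-case number of links for general directed networks when $p$ is finite.
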